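\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\law}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\lt}{\rightsquigarrow}

\title{Convergence rates of conditional entropy and transfer entropy for
perfectly simulable chains and their marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary finite-alphabet chain obtained by coupling from the
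past, or by any finitary coding of an i.i.d.\ sequence, and an arbitrary marginal
of it. If the coding radius has an exponential tail, we prove that the
conditional entropy of the marginal given $k$ past symbols converges to its
entropy rate exponentially fast. No continuity or non-nullness is assumed. The
same holds for finite-valued functions of geometrically ergodic Markov chains on
general state spaces. If the tail is $O(k^{-a})$ with $a>1$, the error is
$O(k^{-a}\log k)$, and the exponent $a$ cannot be improved even for uniformly
non-null, exponentially $\beta$-mixing chains. The constants depend on the chain.
Under coupling from the past with these tails, we deduce convergence rates for
the plug-in estimators of the entropy and transfer entropy rates.
\end{abstract}

\section{Introduction}

The transfer entropy rate from a process $\bX$ to a process $\bY$ measures how
much better the next symbol of $\bY$ can be predicted when the past of $\bX$ is
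added to the past of $\bY$ \citep{Sch}. Like the entropy rate $h(\bY)$, it is
defined through infinite pasts, whereas an estimator built from block frequencies
sees only $k$ past symbols. The accuracy of such an estimator is therefore
limited by the truncation error
\[
\gamma_k(\bY)=H(Y_0\mid Y_{-k}^{-1})-h(\bY).
\]

\citet{SF} studied the plug-in estimators of both rates for chains
$\bZ=(\bX,\bY)$ whose transition kernel may be discontinuous. They assume
coupling from the past (CFTP) with an integrable coalescence time, uniform
non-nullness and exponential $\beta$-mixing, and they prove concentration around
the true rates up to a deterministic error $r_n\to0$. This error contains
$\gamma_k(\bY)$, for which they obtain convergence to zero without a rate. The
question we address is how fast $\gamma_k(\bY)$ decays, and which assumption
determines the speed.

The hypotheses do not bear on this question directly. Coalescence says that
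copies of the chain started from different pasts can be made to agree, possibly
after producing different symbols for some time. A bound on $\gamma_k$ requires
the remote past to be forgotten \emph{given} the intermediate symbols, and this
conditioning can create memory (Example~\ref{ex:xor}). Moreover, transfer entropy
involves the marginal $\bY$, whose kernel is obtained by filtering out the whole
past of $\bX$.

We show that the tail of the coalescence time nevertheless controls the memory of
the chain and of all its marginals. An exponential tail gives exponential decay
(Theorem~\ref{thm:exp}), and a tail $O(k^{-a})$ with $a>1$ gives
$\gamma_k=O(k^{-a}\log k)$ (Theorem~\ref{thm:poly}). Both results follow from a
total variation bound on the prediction of the entire future, and both hold for
two-sided finitary codings. They make $r_n$ explicit up to constants and remove
the non-nullness and mixing assumptions (Corollary~\ref{cor:plug}). Fast mixing is
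no substitute for a light tail: there are chains satisfying all three assumptions
of \citet{SF} for which the exponent $a$ is attained (Theorem~\ref{thm:sharp}).

In the literature on chains with unbounded memory, the implication usually runs
the other way: global or local continuity of the kernel is used to build a CFTP
algorithm \citep{CFF,DSP}. Our results are a converse in the mean
(Remark~\ref{rem:cont}). Concentration inequalities are known to follow from the
algorithm alone \citep{GT,CGT}. The closest work on truncation is \citet{GLT},
who bound the $\bar d$-distance between a chain and its Markov approximations.
They require an update function built from a range partition, which reads a
finite random suffix of the past. For exponential tails,
Corollary~\ref{cor:dbar} removes this requirement and covers marginals. For
Gibbs measures on full shifts with regular potentials, regularity of the
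marginals was studied by \citet{CU}. The rates of \citet{KS} for directed
information assume that both $\bZ$ and $\bY$ are Markov.

For functions of Markov chains the problem goes back to \citet{Bla} and to
\citet{Bir}, who proved exponential convergence for finite chains with positive
transitions. \citet{Tra} weakened positivity to a path-mergeability condition,
again for finitely many states. On general state spaces, \citet{vH} proved
stability of the filter, without a rate, for ergodic signals with nondegenerate
observations, and \citet{KV} obtained rates under recurrence and local mixing
conditions. In our setting the hidden state space is infinite, the observations
are noiseless, and the filter need not be stable.

The proof works around this instability. We equip the chain with hidden
regeneration times. Given $\bY$, the possible regeneration times split into a
finite number $q$ of equally likely classes. Two copies of the chain that show the
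same $k$ symbols of $\bY$ can then regenerate together with conditional
probability at most $1/q$. We prove that this bound is almost attained. The
meeting event is therefore almost independent of the observations, and exchanging
the two futures on this event gives the result. The use of $q+1$ copies, with a
pigeonhole and switching argument, is inspired by work on factors of finite-state
shifts \citep{PQS,AQ}. The analysis of the classes is related to that of Markov
chains in random environments \citep{Cog}. Conditionally independent copies also
appear in \citet{KV}, and our regeneration times are built by a variant of the
splitting of \citet{Num}.

Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:main} the
results. Section~\ref{sec:example} describes the chain used for the lower bound.
The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:final} discusses
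what remains open.

\section{Notation, definitions and preliminaries}
\label{sec:prelim}

\subsection{Notation}

Processes are indexed by $\ZZ$ and written in bold, $Z_s^t=(Z_s,\dots,Z_t)$, and
intervals are intervals of integers. We write $\law(A\mid B)$ for a conditional
law, $\|\cdot\|$ for the total variation distance, normalized to be at most $1$,
and $h_{\rm b}$ for the binary entropy function. Logarithms are natural. The
positive constants $C$ and $c$ may change from line to line. They may depend on
the process and on fixed parameters, but not on $k$ or $n$.

The mixing coefficient $\beta(n)$ of a stationary process $\bZ$ is the total
variation distance between the law of $(Z_{-\infty}^0,Z_n^\infty)$ and the
product of its marginals. If this law is within $\varepsilon$ of some product
law, then $\beta(n)\le3\varepsilon$.

\subsection{Chains with unbounded memory and finitary codings}

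Let $\bU$ be an i.i.d.\ sequence with values in a standard Borel space. A process
$\bZ$ on a finite alphabet $\mathcal Z$ is a \emph{finitary factor} of $\bU$ with
\emph{coding radius} $\theta=\theta_0$ if $(Z_t,\theta_t)_{t\in\ZZ}$ is a
shift-equivariant function of $\bU$, the variable $\theta$ is almost surely a
finite nonnegative integer, and
\[
\{\theta_t=r,\ Z_t=z\}\in\sigma(U_{t-r}^{t+r})
\qquad\text{for all }t\in\ZZ,\ r\ge0,\ z\in\mathcal Z .
\]
We call $[t-\theta_t,t+\theta_t]$ the \emph{window} of $t$.

The main example is a chain compatible with a $g$-function, that is, with a
measurable kernel $g(z\mid z_{-\infty}^{-1})$, which admits a CFTP construction.
This means that $Z_t=F(U_t,Z_{-\infty}^{t-1})$ for an update function $F$
representing $g$, and that almost surely, for some $r$, the recursion started at
time $-r$ gives the same value at time $0$ for all initial pasts. The least such
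$r$ is the \emph{coalescence time}, and it is a coding radius.

We work under one of the following assumptions.

\paragraph{Assumption (E).} $\bZ$ is a finite-alphabet finitary factor of an
i.i.d.\ sequence, and $\PP(\theta>k)\le Ce^{-ck}$.

\paragraph{Assumption (P$_a$).} $\bZ$ is a finite-alphabet finitary factor of an
i.i.d.\ sequence, and $\PP(\theta>k)\le Ck^{-a}$, where $a>1$.

\paragraph{Assumption (M).} $\bZ$ is a stationary, irreducible and aperiodic
Markov chain on a standard Borel space, with kernel $P$ and invariant law $\nu$.
It is geometrically ergodic: $\|P^n(x,\cdot)-\nu\|\le C(x)e^{-cn}$, with
$C(x)<\infty$ for $\nu$-almost every $x$.

\medskip
In all cases, a \emph{marginal} of $\bZ$ is a process $Y_t=\pi(Z_t)$, where $\pi$
is a measurable map into a finite set $\mathcal Y$. For finite $\mathcal Z$ this
includes $\bY=\bZ$. Assumption (E) covers all finite-alphabet block factors. It
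also covers the restriction to a line of the high-temperature Ising model
\citep{BS}, with $U_t$ collecting the i.i.d.\ variables of a hyperplane.

We set $\tau_k=e^{-ck}$ under (E) and $\tau_k=k^{1-a}$ under (P$_a$). Outside an
event of probability $C\tau_n$, all windows of times $t\le0$ end before $n/2$ and
all windows of times $t\ge n$ start after $n/2$. Hence
\begin{equation}\label{eq:beta}
\beta(n)\le C\tau_n .
\end{equation}

\subsection{Entropy, transfer entropy and plug-in estimators}

The entropy rate is $h(\bY)=H(Y_0\mid Y_{-\infty}^{-1})$, so that
$\gamma_k(\bY)=I(Y_{-\infty}^0;Y_{k+1}\mid Y_1^k)$. We shall control it through
the \emph{conditional memory coefficient}
\[
b_k=\EE\,\bigl\|\law(Y_{k+1}^\infty\mid Z_{-\infty}^0,Y_1^k)
-\law(Y_{k+1}^\infty\mid Y_1^k)\bigr\| .
\]
It measures the effect of the whole hidden past on the whole observed future,
once $k$ symbols have been observed.

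For $\bZ=(\bX,\bY)$ on a finite alphabet $\mathcal X\times\mathcal Y$, the
transfer entropy with $k$ past symbols and the transfer entropy rate are
\[
T_k=H(Y_0\mid Y_{-k}^{-1})-H(Y_0\mid Z_{-k}^{-1}),
\qquad T=\lim_{k\to\infty}T_k .
\]
Since $I(Y_0;Z_{-\infty}^{-k-1}\mid Z_{-k}^{-1})\le\gamma_k(\bZ)$, we have
\begin{equation}\label{eq:TE}
-\gamma_k(\bY)\le T-T_k\le\gamma_k(\bZ).
\end{equation}
Given a sample $Z_1^n$, let $\widehat\mu_{n,k}$ be the empirical law of the $n$
blocks of length $k+1$ in its periodic extension. The plug-in estimators
$\widehat H_{n,k}$ and $\widehat T_{n,k}$ are the values of
$H(Y_0\mid Y_{-k}^{-1})$ and $T_k$ computed from $\widehat\mu_{n,k}$. They are the
estimators of \citet{SF} with block length $k+1$.

\begin{example}\label{ex:xor}
The following model is classical; see \citet{Kai} for the phenomenon it exhibits.
Let $\bU$ be i.i.d.\ Bernoulli$(p)$, $Z_t=(U_{t-1},U_t)$ and
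$Y_t=U_{t-1}+U_t\bmod2$. We may take $\theta=1$. For $p=1/2$, the variable $U_k$
is independent of $Y_1^k$ but is determined by $(Z_0,Y_1^k)$. Thus the filter
never forgets its initial condition.

For $p\ne1/2$, the law of large numbers recovers $U_0$ from $Y_1^\infty$. Hence
$h(\bY)=h_{\rm b}(p)$ and
$\sum_{k\ge0}\gamma_k(\bY)=\lim_n[H(Y_1^n)-nh(\bY)]=h_{\rm b}(p)$. On the other
hand, $\gamma_k(\bY)\le\log2-h_{\rm b}(p)$, which tends to $0$ as $p\to1/2$. By
dominated convergence, no summable bound on $\gamma_k(\bY)$ holds uniformly in
$p$. The constants below must therefore depend on the process, and not only on
the tail of $\theta$.
\end{example}

\section{Main results}
\label{sec:main}

We begin with the truncation error, for exponential and for polynomial tails.

\begin{teo}\label{thm:exp}
Let $\bZ$ satisfy Assumption {\rm(E)} or Assumption {\rm(M)}, and let $\bY$ be a
marginal of $\bZ$. There are constants $C,c>0$ such that, for all $k\ge1$,
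\[
b_k\le Ce^{-ck}\qquad\text{and}\qquad
H(Y_0\mid Y_{-k}^{-1})-h(\bY)\le Ce^{-ck}.
\]
\end{teo}

\begin{teo}\label{thm:poly}
Let $\bZ$ satisfy Assumption {\rm(P$_a$)}, and let $\bY$ be a marginal of $\bZ$.
There is a constant $C$ such that, for all $k\ge2$,
\[
b_k\le Ck^{1-a}\qquad\text{and}\qquad
H(Y_0\mid Y_{-k}^{-1})-h(\bY)\le Ck^{-a}\log k .
\]
\end{teo}

\begin{remark}\label{rem:cont}
Let $g_Y(\cdot\mid Y_{-\infty}^{-1})=\law(Y_0\mid Y_{-\infty}^{-1})$. By convexity,
$\EE\|g_Y(\cdot\mid Y_{-\infty}^{-1})-\law(Y_0\mid Y_{-k}^{-1})\|\le b_k$. Thus
CFTP with an exponential tail forces the $g$-function of the chain, and that of
every marginal, to be H\"older continuous in the mean, whatever its set of
discontinuities.
\end{remark}

We next give the consequences for estimation and for Markov approximation.

\begin{cor}\label{cor:plug}
Let $\bZ=(\bX,\bY)$ be a stationary chain on a finite alphabet $\mathcal Z$,
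$|\mathcal Z|\ge2$, with a CFTP construction whose coalescence time satisfies
{\rm(E)} or {\rm(P$_a$)}. Let $k=\lfloor\kappa\log n\rfloor$ with
$0<\kappa<1/\log|\mathcal Z|$. Then, for all large $n$ and all $\xi>0$,
\[
\PP\bigl(|\widehat T_{n,k}-T|>\xi+r_n\bigr)
\le4\exp\Bigl\{-\frac{c\,\xi^2n}{\log^4n}\Bigr\},
\qquad
r_n=\begin{cases}Cn^{-c}&\text{under {\rm(E)}},\\[1mm]
C\dfrac{\log\log n}{(\log n)^{a}}&\text{under {\rm(P$_a$)}}.\end{cases}
\]
The same bound holds for $|\widehat H_{n,k}-h(\bY)|$.
\end{cor}

Let $\bY^{[k]}$ be the stationary Markov chain of order $k$ whose blocks of
length $k+1$ have the same law as those of $\bY$. Ornstein's distance $\bar d$ is
the infimum, over stationary couplings, of the probability of disagreement at
time $0$.

\begin{cor}\label{cor:dbar}
Under Assumption {\rm(E)}, every marginal $\bY$ satisfies
$\bar d(\bY,\bY^{[k]})\le Ce^{-ck}$.
\end{cor}

The last result shows that the polynomial bounds on $\gamma_k$ and $r_n$ have the
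right exponent, even under all the assumptions of \citet{SF}.

\begin{teo}\label{thm:sharp}
For every $a>1$ there is a stationary chain $\bZ=(\bX,\bY)$ on eight symbols
which is compatible with a $g$-function bounded below by $1/16$, is exponentially
$\beta$-mixing, has a CFTP construction satisfying {\rm(P$_a$)}, and satisfies
\[
\gamma_k(\bZ)\ge T-T_k\ge ck^{-a}\qquad\text{for infinitely many }k .
\]
For each $0<\kappa<1/\log8$ there are infinitely many $n$ such that
$T-\EE\widehat T_{n,k}\ge c(\log n)^{-a}$ for all $1\le k\le\kappa\log n$.
Moreover, no finitary coding of $\bZ$ by an i.i.d.\ sequence satisfies
{\rm(P$_{a'}$)} with $a'>a$.
\end{teo}

\section{A rapidly mixing chain with slowly decaying bias}
\label{sec:example}

We describe the chain of Theorem~\ref{thm:sharp}. At rare times, $\bY$ reports a
noisy parity of many past bits of $\bX$. The parity cannot be predicted without
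reading all of these bits, and it is invisible across any gap that hides one of
them.

Fix $a>1$ and define integers inductively, for $j\ge1$. Set $d_1=1$,
$d_j=5m_{j-1}$ for $j\ge2$, $D_j=4^jd_j$ and $n_j=12(D_1+\dots+D_j)$. Then choose
$L_j>L_{j-1}$, where $L_0=0$, so large that $m_j=\lfloor2^{L_j/a}\rfloor$ and
$p_j=2^{-L_j-1}$ satisfy
\begin{equation}\label{eq:par}
m_j\ge4D_j,\qquad m_j>L_j,\qquad m_jp_j\le2^{-j}e^{-n_j}.
\end{equation}
This is possible because $a>1$. Note that $cm_j^{-a}\le p_j\le m_j^{-a}$.

Let $U_t=(\chi_t,\zeta_t,y_t,e_t)$, where all variables are independent,
$\chi_t,\zeta_t,y_t$ are fair bits, and $e_t$ is Bernoulli$(1/4)$. Put
$X_t=(\chi_t,\zeta_t)$. A time $t$ is a \emph{trigger of level $j$} if
$\chi_{t-L_j-1}=0$ and $\chi_{t-L_j}=\dots=\chi_{t-1}=1$. This has probability
$p_j$, and a time has at most one level. The trigger is a \emph{test} if its
\emph{span} $[t-m_j,t-1]$ contains no trigger of level $j$. The \emph{key} of the
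test is
\[
K_t=\{t-i:\ 1\le i\le m_j,\ (i-1)\bmod D_j<d_j\}.
\]
Tests of the same level have disjoint spans, and any $2D_j$ consecutive sites of
the span contain $d_j$ consecutive sites of the key. Finally, set
\[
Y_t=\begin{cases}e_t+\sum_{s\in K_t}\zeta_s\bmod2&\text{if $t$ is a test},\\
y_t&\text{otherwise}.\end{cases}
\]
These rules make sense for every past. They define an update function, and the
corresponding $g$-function is at least $1/16$.

\section{Proofs}
\label{sec:proofs}

\subsection{A bound for regenerative processes}

Here $\bZ$ takes values in a standard Borel space and $\bY$ is a marginal of it.
A random set $R\subset\ZZ$ is \emph{regenerative for $\bZ$} if $(\bZ,R)$ is
stationary and ergodic, $\PP(0\in R)>0$, and, given $0\in R$, the pairs
\[
\bigl(Z_{-\infty}^0,\,R\cap(-\infty,0)\bigr)\qquad\text{and}\qquad
\bigl(Z_1^\infty,\,R\cap(0,\infty)\bigr)
\]
are independent. The set $R$ need not be a function of $\bZ$. The next
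proposition reduces the decay of $b_k$ to a deviation estimate for a single local
event, under the unconditioned law.

\begin{prop}\label{prop:core}
Suppose that $R$ is regenerative for $\bZ$. There are integers $q,N\ge1$, a number
$\eta\in(0,1)$ and an event $G$, determined by $Y_1^{2N}$ and $R\cap[0,2N)$, such
that $\PP(G^c)<\alpha:=1/(2q+2)$ and the following holds. If $G_j$ is the
translate of $G$ by $2Nj$ and $n=\lfloor k/2N\rfloor$, then
\begin{equation}\label{eq:core}
b_k\le\varepsilon_k:=(q+1)\,
\PP\Bigl(\sum_{j=0}^{n-1}\one_{G_j^c}>\alpha n\Bigr)+(1-\eta)^{n/2}.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: bridges.} For a word $w\in\mathcal Y^m$, $m\ge0$, put
$\omega(w)=\PP(Y_1^m=w,\ m\in R\mid0\in R)$. Apply the regeneration property at
$t$ and then at $s<t$. It shows that, given $s,t\in R$, the parts of $(\bY,R)$
before $s$, between $s$ and $t$, and after $t$ are independent. Applying it also
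at $u\in[s,t]$, we obtain, on the event $\{s,t\in R\}$,
\begin{equation}\label{eq:bridge}
\PP\bigl(u\in R\mid\bY,\ R\setminus(s,t)\bigr)
=\frac{\omega(Y_{s+1}^u)\,\omega(Y_{u+1}^t)}{\omega(Y_{s+1}^t)} .
\end{equation}
In the same way, $\omega(ww')\ge\omega(w)\omega(w')$. Write $s\lt t$ if $s\le t$
and $\omega(Y_{s+1}^t)>0$. This relation is reflexive and transitive. Almost
surely, $s\lt t$ for all $s\le t$ in $R$.

\emph{Step 2: classes.} Let $S=\{t:\PP(t\in R\mid\bY)>0\}$. The \emph{classes} of
$\bY$ are the connected components of $S$ when $s$ and $t$ are joined by an
undirected edge whenever $s\lt t$. Almost surely, $R$ is contained in one class.
The \emph{weight} of a class $\mathcal C$ is $\PP(R\subset\mathcal C\mid\bY)$,
which is positive by the definition of $S$.

The weight of the class containing $R$ is a shift-invariant function of
$(\bY,R)$, so it is constant by ergodicity. Every class contains $R$ with
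positive conditional probability, so every class has this weight. The weights sum
to one. Hence there is a deterministic number $q<\infty$ of classes, each of
weight $1/q$.

\emph{Step 3: every point of a class can be reached.} We claim that, almost
surely,
\begin{equation}\label{eq:reach}
\text{for every $u$ in the class of $R$ there are $s,t\in R$ with }
s\lt u\lt t .
\end{equation}
Let $E_u$ be the event that $u\lt t$ for some $t\in R$, and let
$\varphi_u=\PP(E_u\mid\bY)$. If $u\lt v$, then $E_v$ implies $E_u$. Therefore
$\varphi$ is non-increasing along $R$.

The variable $\varphi_0$ is constant on $\{0\in R\}$. Otherwise, the ergodic
theorem would give a level $x$ and points $s<t$ of $R$ with
$\varphi_s<x<\varphi_t$. By the definition of $S$, it follows that $\varphi$ is
constant on all of $S$. So if $u\lt v$ with $u,v\in S$, the nested events $E_u$
and $E_v$ have equal conditional probabilities, and they coincide almost surely.
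By connectedness, $E_u$ is the same event for all $u$ in a class. Since $E_v$
holds whenever $v\in R$, the event $E_u$ holds for every $u$ in the class of $R$.
This gives the point $t$ in \eqref{eq:reach}. Reversing time gives the point $s$.

\emph{Step 4: the local event.} Each class is unbounded above, since $R$ is. Let
$\mathsf H$ consist of the smallest nonnegative element of each class. It is a set
of $q$ points and a function of $\bY$, with countably many possible values. Let
$\mathsf H_N$ be its most probable value given $Y_{-N+1}^N$. By martingale
convergence, $\PP(\mathsf H_N=\mathsf H)\to1$. By \eqref{eq:reach}, the event
\[
\{\,s\lt u\lt t\text{ for some }u\in\mathsf H_N\text{ and some }
s,t\in R\cap[-N,N)\,\}
\]
has probability tending to one. Fix $N$ for which this probability exceeds
$1-\alpha$, and let $G$ be the translate of this event by $N$.

In this way each block $B_j=[2Nj,2N(j+1))$ is assigned $q$ points, which we call
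its \emph{hubs}. For $0\le j<n$ they are determined by $Y_1^k$. By transitivity,
$G_j$ holds exactly when $R\cap B_j$ is nonempty and its first and last points
$s,t$ satisfy $s\lt u\lt t$ for some hub $u$. The ratio in \eqref{eq:bridge} takes
finitely many values for $t-s<2N$. Choose $\eta\in(0,1)$ such that the positive
ones are at least $\sqrt\eta$.

\emph{Step 5: two copies meet with probability almost $1/q$.} Put $W=Y_1^k$. Let
$(\bZ',R')$ be a copy of $(\bZ,R)$ with the same value of $W$, conditionally
independent of $(\bZ,R)$ given $W$. Let $\bY'$ be its marginal, and set
$\mathcal M=\{R\cap R'\cap[0,k]\ne\varnothing\}$. We show that
\begin{equation}\label{eq:meet}
q\,\PP(\mathcal M\mid\bZ,R,\bY')\le1
\qquad\text{and}\qquad q\,\PP(\mathcal M)\ge1-\varepsilon_k .
\end{equation}

Any two points of $R\cap[0,k]$ are related by $\lt$ for $\bY$, and hence also for
$\bY'$. Thus $R\cap[0,k]$ meets at most one class of $\bY'$. Given
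$(\bZ,R,\bY')$, the set $R'$ has law $\law(R'\mid\bY')$, so it lies in that class
with probability $1/q$. This proves the first inequality.

For the second, list the classes of $\bY$ as $\mathcal C_1,\dots,\mathcal C_q$, in
the order given by $\mathsf H$. Given $(\bY,\bZ',R')$, draw independent sets
$R^1,\dots,R^q$, where $R^i$ has law $\law(R\mid\bY,R\subset\mathcal C_i)$. These
sets are pairwise disjoint. The average of their conditional laws is that of $R$,
so
\[
q\,\PP(\mathcal M)=\sum_{i=1}^q\PP(R^i\cap R'\cap[0,k]\ne\varnothing)
\ge\PP\bigl(R'\text{ meets }R^1\cup\dots\cup R^q\text{ in }[0,k]\bigr).
\]
Call $B_j$ \emph{good} if $G_j$ holds for each of the $q+1$ sets
$R',R^1,\dots,R^q$. If each set has at most $\alpha n$ failures, then at least
$n/2$ of the blocks $B_0,\dots,B_{n-1}$ are good. By the same averaging, the
probability that some set has more than $\alpha n$ failures is at most the first
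term of $\varepsilon_k$.

Let $\mathcal G$ be generated by $\bY$, $\bY'$ and the first and last points, if
any, of each of the $q+1$ sets in each block. It determines which blocks are good.
In a good block there are $q+1$ sets and $q$ hubs, so two of the sets can reach
the same hub $u$. Condition on $\mathcal G$ and on all the sets outside this
block. The parts of the sets inside the block are then independent, and each
satisfies \eqref{eq:bridge}. Indeed, the condition $R^i\subset\mathcal C_i$ is
already decided by the first point of $R^i$ in the block. So the two sets both
contain $u$ with conditional probability at least $\eta$. When this happens, one
of them is $R'$, because the $R^i$ are disjoint.

Conditioning successively on the blocks, we see that, given $\mathcal G$, the set
$R'$ misses all the $R^i$ in $m$ good blocks with probability at most
$(1-\eta)^m$. This completes the proof of \eqref{eq:meet}.

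\emph{Step 6: exchanging the futures.} Set
\[
A=(Z_{-\infty}^0,\,W,\,Y_{k+1}^\infty),\qquad
A'=(Z_{-\infty}^0,\,W,\,(Y')_{k+1}^\infty),
\]
so that $b_k=\|\law(A)-\law(A')\|$. Fix $t\in[0,k]$ and condition on $W$ and on
$t\in R\cap R'$. Prescribing $W$ imposes one condition before $t$ and a separate
one after $t$. Hence the parts of the two copies before and after $t$ are four
independent variables, and the two parts after $t$ have the same law. The event
that $t$ is the first point of $R\cap R'\cap[0,k]$ depends only on the parts
before $t$. Exchanging the parts after $t$ and summing over $t$ gives
\[
\PP(A\in\cdot\,,\ \mathcal M)=\PP(A'\in\cdot\,,\ \mathcal M).
\]
Both $A$ and $A'$ are functions of $(\bZ,\bY')$. By the first inequality in
\eqref{eq:meet}, both $\law(A)$ and $\law(A')$ dominate $q$ times this common
measure. By the second, that multiple has mass at least $1-\varepsilon_k$.
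Therefore $b_k\le\varepsilon_k$.
\end{proof}

We shall apply the proposition after grouping symbols into blocks. To return to
the original process we use the following consequence of convexity and the
triangle inequality. For a random element $A$ and $\sigma$-fields
$\mathcal F_1\subset\mathcal F_2\subset\mathcal F_3\subset\mathcal F_4$,
\begin{equation}\label{eq:sandwich}
\EE\|\law(A\mid\mathcal F_3)-\law(A\mid\mathcal F_2)\|
\le2\,\EE\|\law(A\mid\mathcal F_4)-\law(A\mid\mathcal F_1)\| .
\end{equation}

\subsection{Regeneration of finitary factors}
\label{sec:regen}

\begin{lem}\label{lem:rect}
Let $f^-,f^+$ be measurable functions with values in $[0,1]$, let $\nu$ be a
probability measure on a standard Borel space, and put
$p(x^-,x^+)=\int f^-(x^-,x)f^+(x,x^+)\,\nu(dx)$. Then $\{p>0\}$ is a countable
union of measurable rectangles, on each of which $p$ is bounded away from zero.
\end{lem}

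\begin{proof}
The function $p$ is the inner product of two measurable maps into the separable
space $L^2(\nu)$. The set of pairs of vectors with positive inner product is a
countable union of products of balls, on each of which the inner product is
bounded away from zero. Take preimages.
\end{proof}

Assume (E) or (P$_a$), and choose $L\ge1$ with $4\EE[\theta;\theta>L]<1$. Let $D$
be the event that no window of radius larger than $L$ meets $(-L,L]$. A union
bound gives $\PP(D^c)\le\EE[2L+2\theta;\theta>L]<1$. The event $D$ is the
intersection of $\{\theta_s\le L\text{ for all }s\in(-2L,2L]\}$ with
\[
D^-=\{s+\theta_s\le-L\text{ for all }s\le-2L\},\qquad
D^+=\{s-\theta_s>L\text{ for all }s>2L\}.
\]
Here $D^-$ is determined by $U_{-\infty}^{-L}$, and $D^+$ by $U_{L+1}^\infty$.

Fix a word $v$ with $\PP(D,\,Z_{-2L+1}^{2L}=v)>0$. Let $x^-,x,x^+$ be the
restrictions of $\bU$ to $(-3L,-L]$, $(-L,L]$ and $(L,3L]$. The indicator of
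$\{\theta_s\le L\text{ and }Z_s=v_s\text{ for all }s\in(-2L,0]\}$ is a function
$f^-(x^-,x)$. The corresponding indicator for $(0,2L]$ is a function
$f^+(x,x^+)$. Define $p$ as in Lemma~\ref{lem:rect}, integrating against the law
of $x$. Then $\EE[\one_{D^-}\one_{D^+}p(x^-,x^+)]>0$. By the lemma, there are
$\rho>0$ and sets $A^\pm$ such that $p\ge\rho$ on $A^-\times A^+$ and
$\PP(D^\pm,\,x^\pm\in A^\pm)>0$.

Let $(V_t)$ be i.i.d.\ uniform on $[0,1]$ and independent of $\bU$. Declare that
$0\in R$ if
\[
D^-\cap D^+\text{ holds},\quad x^\pm\in A^\pm,\quad
f^-(x^-,x)f^+(x,x^+)=1,\quad V_0\le\rho/p(x^-,x^+).
\]
Define $R\subset4L\ZZ$ by translating this rule.

\begin{lem}\label{lem:regen}
The set $R/4L$ is regenerative for the process of blocks
$(Z_{4L(j-1)+1}^{4Lj})_{j\in\ZZ}$.
\end{lem}

\begin{proof}
The pair is a factor of an i.i.d.\ sequence, so it is stationary and ergodic.
Integrating the indicator of $\{0\in R\}$ over $V_0$ and $x$ gives
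\[
\rho\,\one\{D^-,\,x^-\in A^-\}\,\one\{D^+,\,x^+\in A^+\}.
\]
Hence $\PP(0\in R)>0$, and given $0\in R$ the pairs
$(U_{-\infty}^{-L},V_{-\infty}^{-1})$ and $(U_{L+1}^\infty,V_1^\infty)$ are
independent.

On $\{0\in R\}$ we have $Z_s=v_s$ for $0<s\le2L$, while $(Z_s,\theta_s)$ is
determined by $U_{L+1}^\infty$ for $s>2L$. Let $t\ge4L$ be a multiple of $4L$. The
conditions for $t\in R$ involve only $V_t$ and $U_{L+1}^\infty$, except for the
requirement that $s+\theta_s\le t-L$ for $s\le2L$. This requirement holds
automatically on $\{0\in R\}$. Thus $Z_1^\infty$ and $R\cap(0,\infty)$ are
determined by the second pair. The argument for the past is symmetric.
\end{proof}

For $\ell>L$, define a truncated coding as follows. Put
$\theta_s^{(\ell)}=\min(\theta_s,\ell)$, and let $Z_s^{(\ell)}$ equal $Z_s$ if
$\theta_s\le\ell$ and a fixed symbol otherwise. Truncation leaves $f^\pm$
unchanged and enlarges $D^\pm$. The same $v,A^\pm,\rho$ therefore define a set
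$R^{(\ell)}$, for which Lemma~\ref{lem:regen} holds with $\bZ^{(\ell)}$. The pair
$(\bZ^{(\ell)},R^{(\ell)})$ is a finite-range function of $(U_t,V_t)_{t\in\ZZ}$.

For $\ell<\ell'\le\infty$, the pairs truncated at $\ell$ and at $\ell'$ can differ
at time $t$ only if
\begin{equation}\label{eq:cover}
|t-s|\le2\theta_s^{(\ell')}\quad\text{for some $s$ with }\theta_s>\ell .
\end{equation}
In particular, for any interval $I$,
\begin{equation}\label{eq:trunc}
\PP\bigl((\bZ,R)\ne(\bZ^{(\ell)},R^{(\ell)})\text{ somewhere in }I\bigr)
\le\EE\bigl[\,|I|+4\theta;\ \theta>\ell\,\bigr].
\end{equation}

\begin{lem}\label{lem:dev}
Let $M$ be a multiple of $4L$, let $G$ be an event determined by $(\bZ,R)$ on
$[0,M]$, and let $\alpha>\PP(G^c)$. Put $n=\lfloor k/M\rfloor$. Let $F_k$ be the
event that more than $\alpha n$ of the translates of $G$ by $0,M,\dots,(n-1)M$
fail, and let $F_k^{(\ell)}$ be the same event for the pair truncated at $\ell$.
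There is $\delta>0$ such that, for large $k$,
\[
\PP\bigl(F_k^{(\lfloor\delta k\rfloor)}\bigr)\le
\begin{cases}Ce^{-ck}&\text{under {\rm(E)}},\\
Ck^{-a}&\text{under {\rm(P$_a$)}}.\end{cases}
\]
Moreover, $\PP(F_k)\le C\tau_k$.
\end{lem}

\begin{proof}
The last assertion follows from the first and \eqref{eq:trunc}. For the first,
write $\alpha=\PP(G^c)+3\varepsilon$ and $\ell'=\lfloor\delta k\rfloor$, with
$\delta\le1/4$ to be chosen. Let $\ell$ be a large constant. By
\eqref{eq:trunc}, the event $G$ fails for the pair truncated at $\ell$ with
probability at most $\alpha-2\varepsilon$. Its translates are finitely dependent.
By Hoeffding's inequality along arithmetic progressions, more than
$(\alpha-\varepsilon)n$ of them fail with probability at most $Ce^{-ck}$.

Let $\Lambda$ be the number of $t\in[0,k]$ satisfying \eqref{eq:cover}. Passing
from $\ell$ to $\ell'$ changes at most $2\Lambda$ of the translates. It remains to
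bound $\PP(\Lambda>\varepsilon'k)$, where $\varepsilon'=\varepsilon/(4M)$.

Write $\theta'=\theta^{(\ell')}$. At most $3k$ sites $s$ can contribute to
$\Lambda$. Any finite family of intervals has a disjoint subfamily covering at
least half of its union, and the interval in \eqref{eq:cover} has at most
$5\theta_s'$ points. So there is a set $J$ of these sites, with $\theta_s>\ell$
and pairwise disjoint truncated windows, such that
$\sum_{s\in J}\theta_s'\ge\Lambda/10$. For $\lambda>0$,
\[
e^{\lambda\Lambda/10}\le\prod_{s\in J}e^{\lambda\theta'_s}
=\sum_{J'\subset J}\ \prod_{s\in J'}\bigl(e^{\lambda\theta'_s}-1\bigr).
\]
Enlarge the sum to all sets $J'$ of sites with $\theta_s>\ell$ and disjoint
truncated windows, and decompose according to the values of the radii. Events
$\{\theta_s'=r_s\}$ with disjoint intervals $[s-r_s,s+r_s]$ are independent. Hence
$\EE e^{\lambda\Lambda/10}\le(1+\psi)^{3k}$, where
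$\psi=\EE[e^{\lambda\theta'}-1;\theta>\ell]$, and
\begin{equation}\label{eq:chernoff}
\PP(\Lambda>\varepsilon'k)\le\exp\{-\lambda\varepsilon'k/10+3k\psi\}.
\end{equation}

Under (E), fix $\lambda$ with $\EE e^{\lambda\theta}<\infty$ and take $\ell$ so
large that $\psi\le\lambda\varepsilon'/60$. Then \eqref{eq:chernoff} is
exponentially small.

Under (P$_a$), take $\ell$ so large that
$\EE[\theta;\theta>\ell]\le\varepsilon'/120$, and put
$\lambda=20a\log k/(\varepsilon'k)$. Since $e^x-1\le2x$ on $[0,1]$,
\[
3k\psi\le\frac{\lambda\varepsilon'k}{20}+3ke^{\lambda\delta k}\,\PP(\theta>1/\lambda)
\le\frac{\lambda\varepsilon'k}{20}+Ck^{1-a+20a\delta/\varepsilon'}(\log k)^a .
\]
The last term is bounded if $\delta<\varepsilon'(a-1)/(20a)$. Then
\eqref{eq:chernoff} is at most $Ce^{-\lambda\varepsilon'k/20}=Ck^{-a}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\label{sec:proof1}

\emph{The bound on $b_k$ under} (E) \emph{or} (P$_a$). By Lemma~\ref{lem:regen},
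Proposition~\ref{prop:core} applies to the processes of $4L$-blocks of $\bZ$ and
$\bY$. Denote their coefficient by $\bar b_j$. Lemma~\ref{lem:dev} bounds the
probability in \eqref{eq:core}, and gives $\bar b_j\le C\tau_j$. Put
$j=\lfloor k/4L\rfloor$ and $i=4Lj$. Apply \eqref{eq:sandwich} to $Y_1^\infty$ and
\[
\sigma(Y_{-i+1}^0)\subset\sigma(Y_{-k+1}^0)\subset
\sigma(Z_{-\infty}^{-k},Y_{-k+1}^0)\subset\sigma(Z_{-\infty}^{-i},Y_{-i+1}^0).
\]
We obtain
\begin{equation}\label{eq:bk}
b_k\le2\bar b_j\le C\tau_k .
\end{equation}

\emph{The bound on $b_k$ under} (M). For a word $w$ of length $m$, let
$Q_w(x,dz)=\PP(Y_1^m=w,\,Z_m\in dz\mid Z_0=x)$. Let $f_w(x,z)$ be the minimum of
$1$ and a jointly measurable density of the part of $Q_w(x,\cdot)$ that is
absolutely continuous with respect to $\nu$. The function $f=\min(1,\sum_wf_w)$
satisfies
\[
\iint f\,d\nu\,d\nu=1-\int\|P^m(x,\cdot)-\nu\|\,\nu(dx).
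\]
Fix $m$ for which this exceeds $1/2$. Then $f(x,z)f(z,x')$ has a positive integral
against $\nu^{\otimes3}$, and so does $f_w(x,z)f_{w'}(z,x')$ for some
$w,w'\in\mathcal Y^m$. By Lemma~\ref{lem:rect}, there are $\rho>0$ and sets
$A^\pm$ of positive $\nu$-measure such that
\[
\rho\,\one_{A^-}(x)\one_{A^+}(x')\,\nu(dx)\nu(dx')\le\nu(dx)\,Q_{ww'}(x,dx').
\]
Let $\phi(x,x')\in[0,1]$ be the density of the left side with respect to the right
side. Take i.i.d.\ uniform variables $(V_t)$ independent of $\bZ$. For
$t\in2m\ZZ$, declare that $t\in R$ if
\[
Y_{t-m+1}^{t+m}=ww'\qquad\text{and}\qquad V_t\le\phi(Z_{t-m},Z_{t+m}).
\]
Given $0\in R$, the word $Y_{-m+1}^m$ is fixed, and
$(Z_{-\infty}^{-m},V_{-\infty}^{-1})$ is independent of $(Z_m^\infty,V_1^\infty)$.
Hence $R/2m$ is regenerative for the process
$\bar Z_j=(Y_{2m(j-1)+1}^{2mj},\,Z_{2mj-m})$. The process of $2m$-blocks of $\bY$
is a marginal of it, and we denote its coefficient by $\bar b_j$.

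We use Theorem~2 of \citet{DG}. For a chain satisfying (M), it states that a
function $\Phi$ of finitely many coordinates, with coordinate oscillations
$\delta_i$, satisfies
$\PP(|\Phi-\EE\Phi|>x)\le2\exp\{-cx^2/\sum_i\delta_i^2\}$. The chain $(Z_t,V_t)$
satisfies (M). The sum in \eqref{eq:core} depends on $O(n)$ of its coordinates,
with bounded oscillations. Proposition~\ref{prop:core} therefore gives
$\bar b_j\le Ce^{-cj}$.

Finally, put $j=\lfloor k/2m\rfloor-1$. By the Markov property, adding
$Z_{-\infty}^{-2mj-m}$ to $\sigma(\bar Z_{-\infty}^{-j},Y_{-2mj+1}^0)$ does not
change the conditional law of $Y_1^\infty$. The enlarged $\sigma$-field contains
$\sigma(Z_{-\infty}^{-k},Y_{-k+1}^0)$, so \eqref{eq:sandwich} gives
$b_k\le2\bar b_j\le Ce^{-ck}$.

\emph{From total variation to entropy.} We use the following inequality.

\begin{lem}\label{lem:rank}
Let $A,W,B$ take finitely many values. Suppose that, for each $w$, the matrix
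$(\PP(A=x,W=w,B=y))_{x,y}$ has rank at most $K$. Put
$b=\EE\|\law(B\mid A,W)-\law(B\mid W)\|$. Then $I(A;B\mid W)\le b\log(eK/b)$.
\end{lem}

\begin{proof}
We may assume $b>0$. Let $Q(x,w,y)=\PP(w)\PP(x\mid w)\PP(y\mid w)$, and let $f$ be
the density of $\law(A,W,B)$ with respect to $Q$. Then
$\EE_Q(f-1)_+=\EE_Q(1-f)_+=b$. For each $w$, the matrix with entries
$\PP(x,y\mid w)/\sqrt{\PP(x\mid w)\PP(y\mid w)}$ has rank at most $K$. Its operator
norm is at most $1$, by the Cauchy--Schwarz inequality. Summing the squares of its
entries gives $\EE_Qf^2\le K$. Now $f\log f-f+1\le(f-1)_+\log f+(1-f)_+$, so
Jensen's inequality yields
\[
I(A;B\mid W)\le b\log\frac{\EE_Q[(f-1)_+f]}{b}+b\le b\log\frac{eK}{b}.\qedhere
\]
\end{proof}

The bound is increasing in $b\in(0,1]$. Apply it with $A=Y_{-j}^0$, $W=Y_1^k$,
$B=Y_{k+1}$ and $K=|\mathcal Y|$, and let $j\to\infty$. This gives
$\gamma_k(\bY)\le b_k\log(e|\mathcal Y|/b_k)\le Ce^{-ck}$. \qed

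\subsection{Proof of Theorem~\ref{thm:poly}}

The bound on $b_k$ is \eqref{eq:bk}. To gain a further factor $1/k$ for the
entropy, we predict $k$ symbols at once. Set
\[
J_k(\bY)=I(Y_{-k+1}^0;\,Y_{k+1}^{2k}\mid Y_1^k).
\]
Apply Lemma~\ref{lem:dev} with $G=\{R\cap[0,M]\ne\varnothing\}$ and $\alpha=1/2$,
where $M$ is so large that $\PP(G^c)<1/2$. For $\ell=\lfloor\delta k\rfloor$, it
shows that $R^{(\ell)}$ meets $[0,k]$ with probability at least $1-Ck^{-a}$. Let
$\bY^*$ have the law of $(\pi(Z_t^{(\ell)}))_{t\in\ZZ}$ conditioned on this event.

Decompose according to the first point of $R^{(\ell)}$ in $[0,k]$. By
Lemma~\ref{lem:regen}, each term is a product of a function of the symbols up to
this point and a function of the later symbols. So the three blocks in
$J_k(\bY^*)$ satisfy the rank condition of Lemma~\ref{lem:rank} with $K=k+1$.

By \eqref{eq:trunc}, the laws of $\bY$ and $\bY^*$ on $(-k,2k]$ are within
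$Ck^{1-a}$ in total variation. Changing a joint law by $\varepsilon$ changes the
measure $Q$ of Lemma~\ref{lem:rank} by at most $3\varepsilon$, and hence changes
$b$ by at most $4\varepsilon$. Together with \eqref{eq:bk}, this gives
$b\le Ck^{1-a}$ for $\bY^*$. Thus $J_k(\bY^*)\le Ck^{1-a}\log k$.

Next, $\bY$ and $\bY^*$ can be coupled so that they differ at each given time with
probability at most $\varepsilon=Ck^{-a}$. By Fano's inequality, applied to each
coordinate, their entropies on an interval of length at most $3k$ differ by at
most $3k(h_{\rm b}(\varepsilon)+\varepsilon\log|\mathcal Y|)$. Since $J_k$ is a
signed sum of four such entropies,
\[
J_k(\bY)\le Ck^{1-a}\log k .
\]

Write $\gamma_j=\gamma_j(\bY)$, a sequence that decreases to $0$. By the chain
rule, $J_k(\bY)=\sum_{j=k}^{2k-1}(\gamma_j-\gamma_{j+k})$. Taking $k=2i$ and
keeping the terms with $j<3i$ gives $i(\gamma_{3i}-\gamma_{4i})\le J_{2i}(\bY)$.
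For $k\ge32$ and $i=\lfloor k/3\rfloor$ we have $4i\ge5k/4$, so
\[
\gamma_k\le\gamma_{\lceil5k/4\rceil}+Ck^{-a}\log k .
\]
Iterating this inequality proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:plug}}

Let $1\le k\le\kappa\log n$, and put $m=\lfloor n^s\rfloor$ with
$0<s<1-\kappa\log|\mathcal Z|$. Discard the $k$ blocks that use the periodic
extension, and group the others by their starting point modulo $m$. By the
coupling lemma of \citet{Ber}, each group can be coupled with an i.i.d.\ sequence
of blocks of the same law, so that each block is changed with probability at most
$\beta(m-k)$. The empirical law of $n'$ i.i.d.\ draws from $K$ points is at
expected distance at most $\sqrt{K/n'}$ from their law. With \eqref{eq:beta}, this
gives
\[
\EE\|\widehat\mu_{n,k}-\law(Z_{-k}^0)\|
\le\frac kn+\beta(m-k)+C\sqrt{\frac{m|\mathcal Z|^{k+1}}n}\le Cn^{-c}.
\]
If two laws on $\mathcal Z^{k+1}$ are at distance $d$, Fano's inequality shows
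that the entropies of corresponding marginals differ by at most $Ck\sqrt d$.
Hence, uniformly in $1\le k\le\kappa\log n$,
\begin{equation}\label{eq:stat}
\EE|\widehat T_{n,k}-T_k|+\EE|\widehat H_{n,k}-H(Y_0\mid Y_{-k}^{-1})|\le Cn^{-c}.
\end{equation}
Now take $k=\lfloor\kappa\log n\rfloor$. By \eqref{eq:TE}, \eqref{eq:stat} and
Theorems~\ref{thm:exp} and~\ref{thm:poly}, applied to the marginals $\bY$ and
$\bZ$, both estimators have bias at most $r_n$.

The fluctuations are handled as in \citet{SF}. Under CFTP, Corollary~1 of
\citet{GT} states that a function $\Phi$ of $Z_1^n$ with coordinate oscillations
$\delta_i$ satisfies
\[
\PP(|\Phi-\EE\Phi|>\xi)\le
4\exp\Bigl\{-\frac{2\xi^2}{9(1+\EE\theta)^2\sum_i\delta_i^2}\Bigr\}.
\]
Changing one observation changes at most $k+1$ blocks, and changing one block
changes an empirical entropy by at most $C(\log n)/n$. So
$\sum_i\delta_i^2\le C(\log n)^4/n$ for both estimators. \qed

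\subsection{Proof of Corollary~\ref{cor:dbar}}

Let $\bar d_N$ be the transport distance between laws on $\mathcal Y^N$ for the
Hamming distance divided by $N$. For a stationary process $\bY^\circ$, put
\[
\Delta(\bY^\circ)=\EE\,\bar d_N\bigl(
\law((Y^\circ)_1^N\mid(Y^\circ)_{-\infty}^0),\ \law(Y_1^N)\bigr).
\]
Couple $\bY$ and $\bY^{[k]}$ one block of length $N$ at a time, optimally given
the two pasts. The triangle inequality gives
$\bar d(\bY,\bY^{[k]})\le\Delta(\bY)+\Delta(\bY^{[k]})$. Giving up the first $k$
coordinates shows that $\Delta(\bY)\le k/N+\beta(k)$.

By the chain rule, the relative entropy of $\law(Y_{-k+1}^N)$ with respect to the
corresponding law for $\bY^{[k]}$ is at most $N\gamma_k(\bY)$. The first $k$
symbols have the same law under both. Pinsker's inequality and the convexity of
$\bar d_N$ then give $\Delta(\bY^{[k]})\le\sqrt{N\gamma_k(\bY)}+\Delta(\bY)$. Take
$N=\lceil e^{ck/2}\rceil$, with $c$ from Theorem~\ref{thm:exp}, and use
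\eqref{eq:beta}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

We use the chain of Section~\ref{sec:example}. The following property holds for
every realization:
\begin{equation}\label{eq:free}
\text{every interval of $d_j$ sites contains a site in no key of level less than $j$.}
\end{equation}
Indeed, a key of level $i$ has at most $2\cdot4^{-i}m_i$ sites, and the interval
meets the spans of at most $d_j/m_i+2$ tests of level $i$. For $j\ge2$, the lower
levels therefore cover at most $\frac23(d_j+2m_{j-1})<d_j$ of its sites.

\emph{Coalescence.} Whether $0$ is a trigger is decided by reading $\chi$ back to
its last zero. If $0$ is a trigger of level $j$, then $Z_0$ is determined by
$U_{-2m_j}^0$, whatever the earlier past. Hence
$\PP(\theta>k)\le2^{-k}+\sum_{j:\,2m_j>k}p_j\le Ck^{-a}$.

\emph{Mixing.} Let $n\ge n_1$, let $I=[1,n]$, and let $J$ be the largest index
with $n_J\le n$. Put $I_0=(n/3,2n/3]$, and obtain $I_j$ from $I_{j-1}$ by adding
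$2D_j$ sites on each side. Then $I_J\subset I$. To \emph{switch off} a test $t$
means to replace $Y_t$ by $y_t$.

First switch off all tests of level greater than $J$ whose span meets $I$. By
\eqref{eq:par}, such a test exists with probability at most
$\sum_{j>J}(n+m_j)p_j\le(n+1)e^{-n}$.

Consider a family of remaining tests such that the indicators of their keys sum to
zero modulo $2$ on $I$. We claim that none of their spans meets $I_0$. We show, by
descending induction on $j$, that no member of level greater than $j$ has a span
meeting $I_j$. This holds for $j=J$. Assume it for some $j\ge1$, and suppose that
a member of level $j$ has a span meeting $I_{j-1}$. This span has at least $2D_j$
sites in $I_j$, so the key contains $d_j$ consecutive sites of $I_j$. By
\eqref{eq:free}, one of these sites lies in no key of lower level. It lies in no
other key of level $j$ and, by the induction hypothesis, in no key of a member of
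higher level. The sum is thus nonzero at this site, a contradiction. The claim
follows.

Condition on $\chi$, on $e$ and on $\zeta$ outside $I$. The outputs of the
remaining tests are then affine functions of the uniform vector $\zeta_1^n$. By the
claim, the outputs of the tests whose spans meet $I_0$ are independent fair bits,
independent of all the other outputs. Switching off these tests as well therefore
does not change the law of $(Z_{-\infty}^0,Z_{n+1}^\infty)$.

After this, every remaining test at a time $t>n$ has its span to the right of
$I_0$. If $\chi$ has a zero in $I_0$, the triggers to the right of $I_0$ are
determined by $\chi_1^\infty$. Hence, outside an event of probability $2^{-|I_0|}$,
the modified $Z_{n+1}^\infty$ equals a function of $U_1^\infty$. Since
$Z_{-\infty}^0$ is a function of $U_{-\infty}^0$,
\[
\beta(n+1)\le3\bigl((n+1)e^{-n}+2^{-\lfloor n/3\rfloor}\bigr).
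\]

\emph{The lower bound.} Given $\chi$ and $e$, each $Y_t$ is an affine form in fair
bits. It involves a bit, $\zeta_{t-1}$ or $y_t$, that occurs in no earlier form.
Hence $\bY$ is i.i.d., and
\[
T-T_k=I(Y_0;Z_{-\infty}^{-k-1}\mid Z_{-k}^{-1})\ge2\,\EE(\Gamma-\Gamma_k)^2
\]
by Pinsker's inequality, where $\Gamma=\PP(Y_0=1\mid Z_{-\infty}^{-1})$ and
$\Gamma_k=\PP(Y_0=1\mid Z_{-k}^{-1})$.

Take $k=\lfloor m_j/2\rfloor$. Let $E$ be the event that $0$ is a trigger of level
$j$ and $[-m_j,-1]$ contains no trigger of level at least $j$. The pattern of such
an earlier trigger cannot overlap that of the trigger at $0$, and disjoint
patterns are independent. So $\PP(E)\ge p_j(1-2m_jp_j)\ge p_j/2$.

On $E$, the key $K_0$ contains $d_j$ consecutive sites to the left of $-k$. By
\eqref{eq:free}, we can choose among them, as a function of $\chi$, a site $s$ that
is in no key of lower level. Flipping $\zeta_s$ on $E$ preserves the probability
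measure and leaves $Z_{-k}^{-1}$ unchanged. It exchanges the values $1/4$ and
$3/4$ of $\Gamma$. Hence $\EE(\Gamma-\Gamma_k)^2\ge\PP(E)/16$, and by
\eqref{eq:TE},
\[
\gamma_k(\bZ)\ge T-T_k\ge p_j/16\ge ck^{-a}.
\]

For this chain $T-T_k$ is non-increasing in $k$. The assertion about
$\widehat T_{n,k}$ thus follows from \eqref{eq:stat}, on taking
$n=\lfloor e^{m_j/(2\kappa)}\rfloor$. Finally, a coding satisfying (P$_{a'}$) with
$a'>a$ would give $\gamma_k(\bZ)\le Ck^{-a'}\log k$ by Theorem~\ref{thm:poly},
which contradicts the last display. \qed

\section{Final remarks}
\label{sec:final}

For exponential tails, and for polynomial tails with $a>1$, the coalescence time
controls the truncation error of the entropy and of the transfer entropy, with no
regularity of the kernel. Non-nullness and exponential mixing do not improve the
polynomial exponent. Read in the other direction, the results bound from below the
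coding radius of every finitary representation of a process in terms of its block
entropies.

Several questions remain. Our constants come from a martingale limit and are not
effective. Example~\ref{ex:xor} shows that they cannot depend on the tail alone,
so Corollary~\ref{cor:plug} gives a rate for each chain and not a uniform
confidence interval. We do not know whether the logarithm in
Theorem~\ref{thm:poly} is needed. The construction of regeneration times requires
$\EE\theta<\infty$, and we have no result for heavier tails.

\end{document}
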